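# On the use of dynamic weights for Monte Carlo integration over exponentially many local traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation Monte Carlo (SAMC) is expected to improve greatly on the Metropolis–Hastings (MH) algorithm when the energy landscape is rugged. We show that this can fail when the traps are exponentially many. For a product of $N$ asymmetric double wells of depth $b$, with $\log N\ll b\ll N$, no fixed weighting of the energy levels improves the exponential order of the MH variance of a simple integral. For a mean-field analogue started away from equilibrium, SAMC needs exponential time with every energy partition and every gain sequence. We also prove that path-dependent weights overcome the difficulty. If each basin mixes rapidly inside and is seldom left at the temperatures used, then Neal's tempered transitions essentially perform an MH algorithm on the unknown set of basins. The bound has no factor for the number of basins and does not require their probabilities to persist under heating. It gives polynomial-time integration in both examples.

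## 1. Introduction

Local traps are the main obstacle to computing an integral $E_fh$ with the Metropolis–Hastings (MH) algorithm. Write the target as $f(x)\propto\psi(x)=e^{-U(x)}$, $x\in\mathcal X$, and call $U$ the energy. Many remedies keep the local proposals and change how a difference in energy is treated. Examples are multicanonical sampling (Berg and Neuhaus, 1991), parallel and simulated tempering (Geyer, 1991; Marinari and Parisi, 1992), dynamic weighting (Wong and Liang, 1997), the Wang–Landau algorithm (Wang and Landau, 2001) and SAMC (Liang et al., 2007).

SAMC divides $\mathcal X$ into subregions, usually according to energy. Let $J(x)$ be the index of the subregion containing $x$. At time $t$ the algorithm makes an MH step for the trial distribution

$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}\tag{1}$$

with $\theta=\theta_t$. It then penalizes the current subregion by an amount set by a gain sequence. Liang (2009) proposed to estimate $E_fh$ from the adaptive run itself, by

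$$\frac{\sum_{t=1}^n w_th(x_t)}{\sum_{t=1}^n w_t},\qquad w_t=e^{\theta_{tJ(x_t)}}.\tag{2}$$

He found savings over MH on an example with two modes and attributed them to the self-adjustment of $\theta_t$. He also related SAMC to the principle of invariance with respect to importance weights (IWIW) of Wong and Liang (1997). A pair $(x,w)$ is *correctly weighted* if the measure $E[w;\,x\in\cdot\,]$ is proportional to $f$, and a transition is IWIW if it preserves this property.

Two questions follow. A rugged system in high dimension has exponentially many modes: do the savings survive? If they do not, can weights that depend on the whole path do better?

Existing guarantees do not settle this. Fort et al. (2014) proved fast escape of the Wang–Landau algorithm in a three-state model, and Son (2026) treated tempering for a fixed potential at low temperature. The tempering bounds of Woodard et al. (2009a) and Ge et al. (2018) deteriorate with the number of modes. Tempering can also be slow when the important modes lose their probability on heating, that is, when they are not *persistent* (Woodard et al., 2009b; Bhatnagar and Randall, 2015). Recent ways around this use extra input, such as a starting point in each mode (Lee and Santana-Gijzen, 2025) or the target weights of the modes (He et al., 2026).

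In this paper we prove the following.

* Suppose that the basins mix rapidly inside and are seldom left along a ladder of trial distributions. Then a heating and cooling cycle, accepted according to its dynamic weight, is essentially as good as one step of an MH algorithm *on the basins* (Theorem 2.1). The basins need not be known, few or persistent. For lattice landscapes whose coordinates interact through their wells, and whose barriers are of comparable height, the barriers are removed at polynomial cost (Theorem 3.1).
* For a product of $N$ double wells of depth $b$, with $\log N\ll b\ll N$, every fixed weighting of the energy levels has asymptotic variance at least $e^{(1-o(1))b}$ for a simple integral. This is the order attained by MH. The cycles need polynomial time (Theorem 3.2).
* For a mean-field analogue started away from equilibrium, an exponential lower bound holds for *every* history-dependent acceptance rule that sees the proposal only through its energy. The cycles again need polynomial time (Theorem 3.3).

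The cycle is the tempered transition of Neal (1996); see Park (2021) for a Hamiltonian version. What is new is the guarantee, which comes from stopping the heating while changes of basin are still rare. Partial heating was used for optimization by Möbius et al. (1997). Karagiannis and Andrieu (2013) used annealing to imitate an ideal MH algorithm on known model labels. Our comparison with chains confined to one basin parallels He et al. (2026), and the last step of Theorem 2.1 is a decomposition argument in the manner of Jerrum et al. (2004). The lower bound in Theorem 3.2 develops the persistence argument of Woodard et al. (2009b). The standard facts (F1)–(F4) used below are collected in the Appendix.

## 2. Use of dynamic weights for Monte Carlo integration

### 2.1. A brief review of tempered transitions

Let $V$ be a function on a general sample space $\mathcal X$ with $\sup V-\inf V\le B$, where $B\ge1$. Fix integers $L\ge2$ and $T\ge1$, and put

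$$F_k(dx)=\psi(x)e^{kV(x)/L}dx,\qquad f_k=F_k/F_k(\mathcal X),\qquad 0\le k\le L.$$

The choice $V=-\theta_{J(\cdot)}$ joins $f$ to the trial distribution (1). The choice $V=(1-\beta)U$ joins it to $\mu_\beta\propto e^{-\beta U}$. Let $P_k$ be a kernel that is reversible for $f_k$ and *lazy*, meaning that it stays put with probability at least $1/2$. A lazy MH kernel is the standard choice.

*One cycle, started from $x_0$:*

(i) (Heating) Draw $x_k\sim P_k(x_{k-1},\cdot)$ for $k=1,\dots,L-1$.

(ii) (Crossing) Draw $y_{L-1}\sim P_L^T(x_{L-1},\cdot)$.

(iii) (Cooling) Draw $y_{k-1}\sim P_k(y_k,\cdot)$ for $k=L-1,\dots,1$.

(iv) (Weighting) Compute

$$w=\frac{W(\mathbf x)}{W(\mathbf y)},\qquad W(\mathbf z)=\exp\Big\{\frac1L\sum_{k=0}^{L-1}V(z_k)\Big\}.$$

Move to $y_0$ with probability $\min(1,w)$. Otherwise restore $x_0$.

Let $K$ be the resulting kernel. The *cycle sampler* is the Markov chain with kernel

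$$R=\tfrac12K+\tfrac12P_0^L.$$

One iteration costs at most $2L+T$ steps. Write $C(z_{L-1},d\mathbf z)=\prod_{k=1}^{L-1}P_k(z_k,dz_{k-1})$ for the law of a cooling path, and define the symmetric measure

$$\mathcal M(d\mathbf x,d\mathbf y)=F_L(dx_{L-1})\,P_L^T(x_{L-1},dy_{L-1})\,C(x_{L-1},d\mathbf x)\,C(y_{L-1},d\mathbf y).$$

**Lemma 2.1** (Neal, 1996; Jarzynski, 1997; Crooks, 1998). *The move that goes to $y_0$ and multiplies the current weight by $w$ is exactly IWIW. If $x_0\sim f$, the accepted cycles have the subprobability law*

$$\frac1{F_0(\mathcal X)}\min\Big\{\frac1{W(\mathbf x)},\frac1{W(\mathbf y)}\Big\}\mathcal M(d\mathbf x,d\mathbf y).\tag{3}$$

*In particular, $K$ is reversible for $f$.*

**Proof.** Use alternately $e^{V/L}F_{k-1}=F_k$ and the reversibility of $P_k$. This gives

$$W(\mathbf x)\,F_0(dx_0)\prod_{k=1}^{L-1}P_k(x_{k-1},dx_k)=F_L(dx_{L-1})\,C(x_{L-1},d\mathbf x).$$

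Hence, under the initial measure $F_0$, the pair of paths has measure $\mathcal M/W(\mathbf x)$. Multiplication by $w$ gives $\mathcal M/W(\mathbf y)$, whose $y_0$-marginal is $F_0$ by symmetry. Multiplication by $\min(1,w)/F_0(\mathcal X)$ gives the symmetric measure (3). □

### 2.2. Reduction to an MH algorithm on the basins

Let $\mathcal A$ be a countable partition of $\mathcal X$ into at least two sets of positive probability, called *basins*. It enters only the analysis. For $A\in\mathcal A$ put $f_k^A=f_k(\cdot\mid A)$. Let $P_k^A$ be the kernel on $A$ obtained from $P_k$ by staying put whenever a move would leave $A$. We assume the following for all $A\in\mathcal A$ and $0\le k\le L$.

**(A1)** (Mixing inside a basin) The spectral gap of $P_k^A$ is at least $\lambda\in(0,1]$.

**(A2)** (Rare exits) $\int f_k^A(dx)P_k(x,A^c)\le\eta$.

**(A3)** (Length of the cycle) $L\ge28B^2/\lambda$, and $4L\sqrt\eta\le\varepsilon$ for a fixed $\varepsilon\in(0,1/2]$.

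Thus a cycle is long compared with relaxation inside a basin and short compared with escape from it. For $A\ne A'$ define

$$\Phi(A,A')=\inf_{\chi,\chi'}\iint f_L(du)P_L^T(u,dv)\chi(u)\chi'(v),\qquad \bar q(A,A')=\frac{\Phi(A,A')}{f_L(A)}.$$

Here $\chi$ and $\chi'$ take values in $[0,1]$, vanish outside $A$ and $A'$, and have means at least $1-\varepsilon$ under $f_L^A$ and $f_L^{A'}$, respectively. So $\bar q(A,A')$ is the probability that $T$ hot steps carry the bulk of $A$ into the bulk of $A'$. Lemma 2.3 below gives a way to bound it.

The *basin chain* is the MH chain on $\mathcal A$ with proposal $\bar q$ and the *cold* target $(f(A))_{A\in\mathcal A}$. Its stationary flows are

$$c(A,A')=\min\{f(A)\bar q(A,A'),\ f(A')\bar q(A',A)\}.$$

Let $\bar\lambda$ be its spectral gap. To run this chain directly one would need the basins and their masses. We show that the cycles imitate it without either.

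**Lemma 2.2.** *Assume (A1)–(A3). With probability at least $1-\varepsilon$, a cooling path started from $y_{L-1}\sim f_L^A$ stays in $A$ and satisfies*

$$W(\mathbf y)\le\frac4\varepsilon\,\frac{F_L(A)}{F_0(A)}.\tag{4}$$

**Proof.** First let the path be generated by the confined kernels $P_k^A$. Put $r_k=df_{k+1}^A/df_k^A$, so that

$$\prod_{k=0}^{L-1}r_k(y_k)=W(\mathbf y)F_0(A)/F_L(A).$$

Fix $j\in\{0,1\}$. For $k<L$, let $u_k$ be the density of the measure $E[\prod_{i=k}^{L-1}r_i(y_i)^j;\,y_k\in\cdot\,]$ with respect to $f_k^A$. Put $u_L=1$. Reversibility gives $u_{k-1}=r_{k-1}^{1+j}P_k^Au_k$ for $1\le k\le L$. Write $E_k$ and $\|\cdot\|_k$ for the mean and the $L^2$ norm under $f_k^A$. Then

$$\|u_{k-1}\|_{k-1}^2=E_k\big[r^m(P_k^Au_k)^2\big],\qquad r=r_{k-1},\quad m=1+2j\le3.$$

Let $\delta=B/L\le\lambda/28$. We have $|\log r|\le\delta$, and hence $|r^m-1|\le4\delta$. Also $E_k(1/r)=1$. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ therefore gives

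$$E_kr^m-1=E_k\big[r^m-1+m(r^{-1}-1)\big]\le(m^2+m)\delta^2\le12\delta^2.$$

Write $P_k^Au_k=a+v$ with $a=E_ku_k$. Then $E_kv=0$, and (A1) and laziness give $\|v\|_k\le(1-\lambda)\|u_k-a\|_k$. Consequently

$$\begin{aligned}
\|u_{k-1}\|_{k-1}^2&\le(1+12\delta^2)a^2+8\delta a\|v\|_k+(1+4\delta)\|v\|_k^2\\
&\le(1+28\delta^2/\lambda)a^2+(1+2\lambda)\|v\|_k^2\\
&\le(1+28\delta^2/\lambda)\|u_k\|_k^2 .
\end{aligned}$$

Here we used $8\delta a\|v\|_k\le16\delta^2a^2/\lambda+\lambda\|v\|_k^2$ and $(1+2\lambda)(1-\lambda)^2\le1$. By (A3), $\|u_k\|_k\le\sqrt e<2$ for all $k$.

For $j=1$ this shows that $W(\mathbf y)F_0(A)/F_L(A)$ has mean at most 2. So (4) fails for the confined path with probability at most $\varepsilon/2$.

Now couple the true path with the confined path until it first leaves $A$. The case $j=0$, the Cauchy–Schwarz inequality and (A2) bound the probability of leaving by

$$\sum_{k=1}^{L-1}E_k\big[u_kP_k(\cdot,A^c)\big]\le2L\sqrt\eta\le\varepsilon/2.\qquad\square$$

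**Proposition 2.1.** *Assume (A1)–(A3). For all basins $A\ne A'$,*

$$\int_Af(dx)K(x,A')\ge\frac\varepsilon4\,c(A,A').$$

**Proof.** Call a cooling path good for $A$ if it stays in $A$ and satisfies (4). Let $\chi(u)$ be the probability that the path from $u$ is good for $A$, and define $\chi'$ likewise for $A'$. By Lemma 2.2, these functions are admissible in the definition of $\Phi$.

The event that $\mathbf x$ is good for $A$ and $\mathbf y$ is good for $A'$ therefore has $\mathcal M$-measure at least $F_L(\mathcal X)\Phi(A,A')$. On this event $x_0\in A$ and $y_0\in A'$. By (3) and (4), the flow from $A$ to $A'$ is at least

$$\frac{F_L(\mathcal X)}{F_0(\mathcal X)}\,\Phi(A,A')\,\frac\varepsilon4\min\Big\{\frac{F_0(A)}{F_L(A)},\frac{F_0(A')}{F_L(A')}\Big\}.$$

Since $\Phi$ is symmetric, this equals $\varepsilon c(A,A')/4$. □

**Theorem 2.1.** *Assume (A1)–(A3). The cycle sampler is reversible for $f$, and its spectral gap is at least*

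$$\rho=\varepsilon\bar\lambda/68.$$

*If its initial law is at most $2f$, then for every $h\in L^2(f)$ the average of $h$ over $n$ iterations has mean squared error at most $4\operatorname{Var}_f(h)/(n\rho)$. If $\mathcal X$ is finite, the same holds from any starting point after a burn-in of $\lceil\rho^{-1}\log(1/\min f)\rceil$ iterations.*

**Proof.** Norms and Dirichlet forms $\mathcal E$ are taken under $f$. For $g\in L^2(f)$, let $\bar g$ be its conditional mean given the basin, and put $g^\perp=g-\bar g$. Condition (A1) gives $\mathcal E_{P_0}(g)\ge\lambda\|g^\perp\|^2$.

Let $g_1=(I+L(I-P_0))^{-1}g$. Since $1-(1-x)^L\ge Lx/(1+Lx)$ on $[0,1]$, the spectral theorem and $L\lambda\ge1$ give

$$\mathcal E_{P_0^L}(g)\ge\|g-g_1\|^2+L\mathcal E_{P_0}(g_1)\ge\|g^\perp-g_1^\perp\|^2+\|g_1^\perp\|^2\ge\tfrac12\|g^\perp\|^2.$$

By Proposition 2.1 and (F1),

$$\frac{\varepsilon\bar\lambda}4\operatorname{Var}_f(\bar g)\le\mathcal E_K(\bar g)\le2\mathcal E_K(g)+4\|g^\perp\|^2.$$

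Finally, $\operatorname{Var}_f(g)=\|g^\perp\|^2+\operatorname{Var}_f(\bar g)$ and $\varepsilon\bar\lambda\le1$. Hence

$$\varepsilon\bar\lambda\operatorname{Var}_f(g)\le17\|g^\perp\|^2+8\mathcal E_K(g)\le34\big(\mathcal E_{P_0^L}(g)+\mathcal E_K(g)\big)=68\,\mathcal E_R(g).$$

The spectrum of $R$ lies in $[-1/2,1]$, so the error bounds follow from (F2). □

The hot distribution enters Theorem 2.1 only through the transition probabilities between basins. The basins that carry $f$ may together have exponentially small probability under $f_L$. The next lemma bounds $\Phi$ by a one-step flow, provided that a crossing is not always undone at once.

**Lemma 2.3.** *Let $\mathcal X$ be finite and assume (A1). Let $T=2\tau+1$ with $\tau\ge\lambda^{-1}\log(2/\min f_L)$. For $A\neq A'$, suppose that $\varphi=\sum_{u\in A,v\in A'}f_L(u)P_L(u,v)>0$, and draw $(u,v)\in A\times A'$ with probability $f_L(u)P_L(u,v)/\varphi$. Run independent $P_L$-chains $X$ and $X'$ from $u$ and $v$. If both stay in their basins for $\tau$ steps with probability at least $4\varepsilon$, then $\Phi(A,A')\ge\varepsilon\varphi$.*

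**Proof.** By reversibility, the integral defining $\Phi$ equals

$$\sum_{u,v\in\mathcal X}f_L(u)P_L(u,v)\,P_L^\tau\chi(u)\,P_L^\tau\chi'(v).$$

This is at least $\varphi\,E[\chi(X_\tau)\chi'(X'_\tau);\text{ both stay}]$. By (F2), the confined chain has law at most $\frac32f_L^A$ at time $\tau$. Thus $E[1-\chi(X_\tau);\,X\text{ stays}]\le\frac32\varepsilon$, and the same holds for $X'$. Now use $\chi\chi'\ge1-(1-\chi)-(1-\chi')$. □

## 3. Two illustrative examples

Throughout this section $V=(1-\beta)U$, and all kernels are MH kernels for the stated proposal. The cycle sampler therefore sees the target only through energies. We write $p=1/(1+e)$, and $C$ denotes an absolute constant.

### 3.1. Lattice landscapes

Let $\mathcal X$ be a product of $N$ integer intervals, each with $\ell$ points. The proposal picks each of the $2N$ nearest-neighbour moves with probability $1/(4N)$. Otherwise, or if the move would leave $\mathcal X$, it stays put.

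Each interval is cut into subintervals called *wells*, and $\sigma(x)$ lists the wells occupied by $x$. Let

$$U(x)=\sum_{i=1}^Nu_i(x_i)+H(\sigma(x)).$$

The interaction $H$ is arbitrary. Each well has a point, its *bottom*, towards which $u_i$ is nonincreasing from both sides. The basins are the products of wells.

Let $x\in A$ and $y\in A'$ be neighbours in different basins, differing in coordinate $i$. Let $x^\circ$ be $x$ with that coordinate moved to the bottom of its well. The *barrier*

$$\Delta(A,A')=\max\{U(x),U(y)\}-U(x^\circ)$$

depends only on $(A,A')$. Let $\lambda_*$ be the spectral gap of the barrier-free chain, that is, the MH chain on basins with target $f(A)$ which proposes each adjacent basin with probability $1/(2N)$.

**Theorem 3.1.** *Let $D\ge2$ be an integer that bounds $N$, $\ell$ and $\max U-\min U$. Suppose that all barriers lie in $[b,\kappa b]$, where $\kappa\ge1$ and $b\ge2\log(3584D^7)$. Then $\beta$, $L$ and $T$ can be chosen from $D$ and $b$ alone so that the following holds. For every $h$, every $\delta\in(0,1]$ and every starting point, the cycle sampler estimates $E_fh$ with mean squared error at most $\delta^2\operatorname{Var}_f(h)$ in at most $D^{C\kappa}/(\lambda_*\delta^2)$ MH steps.*

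**Proof.** Take $B=D$, $T=2\tau+1$ and

$$\lambda=\frac1{4D^3},\quad L=112D^5,\quad\tau=8D^5,\quad\varepsilon=\frac1{8D^2},\quad\eta=(3584D^7)^{-2},\quad\beta=\frac{\log(1/\eta)}b\le1.$$

Then (A3) holds. Since $\log(2/\min f_L)\le2D^2$, this $\tau$ is allowed in Lemma 2.3.

Each $f_k^A$ is a product of unimodal laws, so (F4) gives (A1). At inverse temperature $\beta'\in[\beta,1]$, the stationary one-step probability of moving from $A$ to an adjacent basin $A'$ is

$$\frac{e^{-\beta'\Delta(A,A')}}{4Nz},\qquad1\le z\le\ell.\tag{5}$$

Here $1/z$ is the conditional probability that the crossing coordinate is at the bottom of its well. There are at most $2N$ adjacent basins, so (A2) holds.

We next check the survival condition of Lemma 2.3 for a crossing in coordinate $i$. Run the two confined chains, and record a *leak* whenever the unconfined chain would have left its basin. Each coordinate, together with its leaks, is a Markov chain of its own.

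In coordinate $i$, every step towards the bottom is accepted. By the gambler's ruin estimate, it reaches the bottom before leaking with probability at least $1/\ell$. These events are independent for the two chains.

From the bottom onwards, the law of coordinate $i$ is at most $\ell$ times its stationary law. The other coordinates start in their stationary laws. So the expected number of all remaining leaks in $\tau$ steps is at most $\ell\tau\eta$ for each chain. Both chains therefore stay in their basins with probability at least

$$\ell^{-2}-2\ell\tau\eta\ge1/(2D^2)=4\varepsilon.$$

Lemma 2.3 and (5) give $\bar q(A,A')\ge\varepsilon\eta^\kappa/(4N\ell)$ for adjacent basins. Comparing flows, $\bar\lambda\ge\varepsilon\eta^\kappa\lambda_*/(2\ell)$. Now apply Theorem 2.1, noting that $\log(1/\min f)\le2D^2$. □

For instance, let $H=0$, and let the masses of the wells in each coordinate form a unimodal sequence. This is a funnel covered with traps, and (F4) gives $\lambda_*\ge1/(2N\ell^2)$.

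We now specialize to asymmetric double wells:

$$\mathcal X=\{-b-1,\dots,b\}^N,\qquad U(x)=-\sum_{i=1}^N|x_i|.\tag{6}$$

The deep well is $\{x_i<0\}$ and the shallow well is $\{x_i\ge0\}$. Let $S$ be the number of coordinates in the shallow well, and put $h=S/N$. Under $\mu_\beta$, for any real $\beta$, $S$ is binomial with success probability $1/(1+e^\beta)$. In particular $E_fh=p$.

Give each energy level its own subregion, which covers all coarser energy partitions. For fixed $\theta$, let $v(\theta)$ be the asymptotic variance of (2) along the MH chain for $f_\theta$. This includes the second stage of the procedure of Liang et al. (2007), with any desired sampling frequencies and with the subregion masses known exactly. Plain MH corresponds to $\theta=0$.

**Theorem 3.2.** *In model (6), let $N\to\infty$ with $\log N=o(b)$ and $b=o(N)$. Then*

$$e^{(1-o(1))b}\le\inf_\theta v(\theta)\le v(0)\le e^{(1+o(1))b}.$$

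*For large $N$, the cycle sampler attains the accuracy stated in Theorem 3.1 in at most $N^C/\delta^2$ steps.*

**Proof.** By (F4), the MH chain has gap at least $e^{-b}/(4N(2b+2)^2)$. This gives the upper bound. The last assertion is Theorem 3.1 with $\kappa=2$, $D=2N(b+1)$ and $\lambda_*\ge1/(2N)$.

For the lower bound, note that $v(\theta)$ is the asymptotic variance of the average of $(f/f_\theta)(h-p)$. Apply (F3) with $g=I(S>pN)$. The inner product in (F3) is

$$E_f(h-p)_+=\tfrac12E_f|h-p|\ge\tfrac12\operatorname{Var}_f(h)=\frac{p(1-p)}{2N}.$$

The function $g$ can fall only when $S\le pN+1$ and the selected coordinate is at 0. By exchangeability, its Dirichlet form is at most $f_\theta(\Omega)$, where $\Omega=\{S\le pN+1,\ x_1=0\}$. Hence

$$v(\theta)\ge\frac{p^2(1-p)^2}{4N^2f_\theta(\Omega)}.\tag{7}$$

The sizes of the energy levels form the $N$-fold convolution of $(1,2,\dots,2,1)$. Convolution preserves log-concavity of positive sequences (Hoggar, 1974). So every level is a most probable level under $\mu_\beta$ for some real $\beta$, and then has probability at least $1/(N(b+1)+1)$. Since $f_\theta$ is a mixture of the uniform laws on the levels,

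$$f_\theta(\Omega)\le(N(b+1)+1)\sup_{\beta\in\mathbb R}\mu_\beta(\Omega).$$

Fix $\zeta\in(0,1)$. If $\beta\ge1-\zeta$, then $\mu_\beta(x_1=0)\le e^{-(1-\zeta)b}$. If $\beta<1-\zeta$, Hoeffding's inequality gives $\mu_\beta(S\le pN+1)\le e^{-c_\zeta N}$ for large $N$, where $c_\zeta>0$ depends only on $\zeta$. The latter bound is eventually below $e^{-b}$. Insert these bounds into (7) and let $\zeta\downarrow0$. □

### 3.2. Spins in a heat bath

Theorem 3.2 leaves open whether continual self-adjustment could succeed where fixed weights fail. We exclude this in a mean-field analogue of (6), whose barrier is a kinetic constraint in the manner of Fredrickson and Andersen (1984).

The state consists of $N$ *spins* and $M=Nb$ *bath bits*, all in $\{0,1\}$. Put $d=N+M$. Let $S$ and $Y$ count the ones among the spins and the bath bits, and let $U=S+Y$. Under $f$ the bits are independent with mean $p$. Again put $h=S/N$.

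The proposal stays put with probability $1/2$, and otherwise selects one of the $d$ bits uniformly. A selected bath bit is flipped. A selected spin is flipped only if $b$ distinct bath bits, drawn at random, all equal one. This has probability

$$G(Y)=\binom Yb\Big/\binom Mb\le(Y/M)^b.$$

The proposal is symmetric, and each of the $2^N$ spin configurations defines a basin.

Call a process $(x_t)$, adapted to a filtration $(\mathcal F_t)$, *energy-driven* if it evolves as follows. At time $t$ it chooses $\mathcal F_t$-measurable numbers $\alpha_t^+,\alpha_t^-\in[0,1]$ and draws a fresh proposal. It accepts with probability $\alpha_t^+$ if the energy would rise, and with probability $\alpha_t^-$ if it would fall.

The choice may use the entire past, including the states themselves. The class contains SAMC and the Wang–Landau algorithm with any energy partition, desired frequencies and gains. It also contains simulated annealing with any schedule, simulated tempering, and each replica of parallel tempering when swaps are viewed as exchanging temperatures. The cycle sampler is outside the class because it can restore an earlier state.

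**Theorem 3.3.** *In the heat bath model, let $N\to\infty$ with $\log N=o(b)$ and $b=o(N)$. Fix $\delta\in(0,1/10]$. There is $c>0$, depending only on $\delta$, such that the following hold for large $N$.*

(i) *Every energy-driven process with $h(x_0)\ge p+2\delta$ satisfies, with probability at least $1-e^{-cN}$,*

$$h(x_t)>E_fh+\delta\qquad\text{for all }t\le(p+2\delta)^{-b}.$$

*On this event, every average (2) with positive weights and $n\le(p+2\delta)^{-b}$ has error greater than $\delta$.*

(ii) *The MH chain has spectral gap at least $p^b/(22d^2)$.*

(iii) *For every function $g$ and every starting point, a suitably tuned cycle sampler estimates $E_fg$ with mean squared error at most $\delta^2\operatorname{Var}_f(g)$ in at most $N^C/\delta^2$ steps.*

As $\delta\downarrow0$, the exponents in (i) and (ii) agree. At high accuracy, self-adjustment therefore saves nothing on the exponential scale.

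**Proof.** (i) Put $a=p+2\delta$ and $s=p+3\delta/2$. Since $s<a$, we can choose $z\in(1,2]$ with

$$z\,\frac s{1-s}\,\frac{1-a}a<1.\tag{8}$$

We construct one function that is nearly superharmonic for the upward and the downward moves separately. Let

$$r_Y=(z-1)sN\,\frac{G(Y)}Y\,I(Y>aM),\qquad\Lambda(S,Y)=z^{-S}\prod_{j=1}^Y(1-r_j)^{-1},$$

with $r_0=0$. Then $0\le r_Y\le1/b$. The identity $G(Y)-G(Y-1)=bG(Y)/Y$ gives $\sum_Yr_Y\le N/b$. Hence

$$z^{-S}\le\Lambda(S,Y)\le z^{-S}e^{2N/b}.\tag{9}$$

The conditional mean relative change of $\Lambda$ in one step is $(\alpha_t^+I^++\alpha_t^-I^-)/(2d)$, where

$$I^+=(M-Y)\frac{r_{Y+1}}{1-r_{Y+1}}-(N-S)G(Y)\frac{z-1}z,\qquad I^-=SG(Y)(z-1)-Yr_Y,$$

and $r_{M+1}=0$. We bound both terms when $S\le sN$.

If $Y>aM$, then $I^-=(z-1)G(Y)(S-sN)\le0$. Otherwise $I^-\le Na^b$.

If $r_{Y+1}=0$, then $I^+\le0$. Otherwise $Y+1>aM>b$, and $G(Y+1)/(Y+1)=G(Y)/(Y+1-b)$. This yields

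$$I^+\le(z-1)NG(Y)\Big\{\frac s{1-1/b}\cdot\frac{(1-a)M+1}{aM-b}-\frac{1-s}z\Big\}.$$

By (8), the expression in braces is negative for large $N$.

Thus, for every choice of $\alpha_t^\pm$, the conditional mean of $\Lambda$ grows by a factor at most $1+a^b$ per step while $S\le sN$.

Let $n=\lfloor a^{-b}\rfloor$, so that $(1+a^b)^n\le e$. Fix $t\le n$ and condition on $\mathcal F_t$, with $S_t=\lfloor sN\rfloor$. Stop when $S>sN$, when $S\le(p+\delta)N$, or at time $n$. By optional stopping and (9), the second outcome has probability at most

$$e^{1+2N/b}\,z^{1-\delta N/2}.$$

The count $S$ starts above $sN$ and changes by at most one per step. Any descent to $(p+\delta)N$ by time $n$ must therefore contain such a segment. A union bound over $t\le n=e^{o(N)}$ proves (i).

(ii) Write $g=\bar g+g^\perp$ as in Theorem 2.1, and let $\mathcal E$ be the Dirichlet form of MH. By (F4), $\|g^\perp\|^2\le2d\,\mathcal E(g)$. Since $E_fG(Y)=p^b$, (F4) and (F1) also give

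$$\operatorname{Var}_f(\bar g)\le2dp^{-b}\mathcal E(\bar g)\le2dp^{-b}(2+8d)\mathcal E(g).$$

Adding the two bounds proves (ii).

(iii) Take $B=d^2$, $T=2\tau+1$ and

$$\lambda=\frac1{2d},\qquad L=56d^5,\qquad\tau=4d^3,\qquad\varepsilon=\frac18,\qquad\eta=(32L)^{-2}.$$

Choose $\beta$ so that each bit has mean $\hat a=\eta^{1/b}$ under $f_L$. For large $N$ we have $\hat a>1/2$. Thus $\beta<0$, which is allowed in Section 2. Since $1/\hat a-1\ge1/b$, we have $1-\beta\le1+\log b\le d$ and $\min f_L\ge(b+1)^{-d}$. So the values of $B$ and $\tau$ are admissible.

Condition (A1) follows from (F4), and (A3) holds by construction. Condition (A2) holds because the mean of $G(Y)$ is at most $\hat a^b=\eta$ at every level.

If $A$ and $A'$ differ in one spin, their one-step flow is

$$\varphi=\frac\eta{2d}\min\{f_L(A),f_L(A')\}\ge\frac\eta{2db}f_L(A).$$

At a crossing, the bath has density $G/\eta$ with respect to its stationary law. By the Cauchy–Schwarz inequality, each later step of a confined chain leaks with probability at most $E_{f_L}G^2/\eta$.

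Let $Z$ be the size of the intersection of two independent uniform $b$-subsets of the bath. For convex functions of a sum, sampling without replacement is dominated by sampling with replacement (Hoeffding, 1963, Theorem 4). Therefore

$$E_{f_L}G^2=\hat a^{2b}E\hat a^{-Z}\le\hat a^{2b}\Big(1+\frac{1/\hat a-1}N\Big)^b\le\eta^{3/2}.$$

The last step uses $1+x/N\le\sqrt{1+x}$ for $0\le x\le1$ and $N\ge3$.

Both chains in Lemma 2.3 thus stay in their basins with probability at least $1-2\tau\sqrt\eta\ge4\varepsilon$. Hence $\bar q(A,A')\ge\varepsilon\eta/(2db)$, and (F4) gives $\bar\lambda\ge\varepsilon\eta/(2db)$. Since $d\le N^2$ for large $N$, Theorem 2.1 completes the proof. □

These results have limits. The examples are easy for a sampler that is told their structure; they serve to compare methods that share one proposal. The lower bound for arbitrary self-adjustment is proved only for the heat bath model. Neither lower bound covers partitions by quantities other than the energy, or population methods that copy states. The polynomials have not been optimized, and the degree in Theorem 3.1 grows with the ratio $\kappa$ of barrier heights.

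## Appendix

Let $P$ be reversible for a probability $\pi$. Its Dirichlet form is $\mathcal E_P(g)=\frac12\iint\pi(dx)P(x,dy)(g(x)-g(y))^2$, and its spectral gap is $\inf_g\mathcal E_P(g)/\operatorname{Var}_\pi(g)$.

**(F1)** We have $\mathcal E_P(g)\le2\|g\|^2$ and $\mathcal E_P(g+g')\le2\mathcal E_P(g)+2\mathcal E_P(g')$. A lazy kernel has nonnegative spectrum.

**(F2)** Suppose that $P$ has norm at most $1-\rho$ on centered functions. Then a stationary average of $h$ over $n$ steps has variance at most $2\operatorname{Var}_\pi(h)/(n\rho)$. On a finite space, $P^t(x,y)/\pi(y)\le1+e^{-\rho t}/\min\pi$.

**(F3)** If $P$ is lazy and irreducible on a finite space, the asymptotic variance of a centered function $\xi$ satisfies, for every nonconstant $g$,

$$\langle\xi,(I+P)(I-P)^{-1}\xi\rangle\ge\langle\xi,(I-P)^{-1}\xi\rangle\ge\langle\xi,g\rangle^2/\mathcal E_P(g).$$

**(F4)** Under a product law, the variance is at most the sum of the expected one-coordinate conditional variances. On two points, $\operatorname{Var}_\pi(g)\le\min\{\pi(0),\pi(1)\}(g(1)-g(0))^2$. On an interval of $\ell$ points, suppose there is a point $m$ such that $\pi(x)\le\Gamma\pi(y)$ whenever $y$ lies between $x$ and $m$, inclusive. Then

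$$\operatorname{Var}_\pi(g)\le\sum_x\pi(x)(g(x)-g(m))^2\le\Gamma\ell^2\sum_y\min\{\pi(y),\pi(y+1)\}\,(g(y+1)-g(y))^2,$$

by the Cauchy–Schwarz inequality along the path from $x$ to $m$. One may take $\Gamma=1$ for a unimodal law, and $\Gamma=e^b$ for one coordinate of (6).
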